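# THE EXACT MEAN CONVERGENCE RATE OF ALTERNATING MINIMIZATION METHODS UNDER A RANDOM LINEAR TERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating minimization, its linearized version and the half linearized version all have worst-case rate $O(1/k)$ on convex problems. We determine their mean rate when the linear term of the objective is random. With no error bound assumed, we prove that $k^2$ times the expected optimality gap converges, and we compute the limit. It is a surface integral over the linear terms for which the minimizers form a segment. The formula gives a necessary and sufficient condition for a little-$o$ mean rate and ranks the three schemes on every instance. It holds for any number of blocks.

**Keywords.** Alternating minimization, mean convergence rate, little-$o$ convergence rate, singular set of a convex function.

**AMS subject classifications.** 90C25, 90C31, 65K05, 26B25.

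## 1. Introduction

Suppose that $f$ and $g$ are closed proper convex functions and that $H$ is smooth and convex. For a vector $v$, consider the problem

$$\min_{x=(y,z)\in\mathbb R^N}\ \Phi_v(x)=f(y)+H(y,z)+g(z)-\langle v,x\rangle. \tag{1.1}$$

Alternating Minimization (AM) minimizes exactly over $y$ and $z$ in turn, and Beck [2] proved that its optimality gap is $O(1/k)$. Proximal Alternating Linearized Minimization (PALM) [4] replaces both minimizations by proximal gradient steps and has the same rate [17]. Sun and Cheng [19] proposed the half linearized schemes HPALM-I and HPALM-II, which linearize only the $y$-step or only the $z$-step. They proved an $o(1/k)$ rate for all these methods under a quadratic growth condition, which they argued is common. That condition in fact yields linear convergence; see [3, 5]. Worst-case constants have been refined by performance estimation [10].

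These results give all the schemes the same order, and they do not say what linearizing a block costs on a given problem. Moreover, although Alexandrov's theorem implies quadratic growth for almost every $v$, the growth constant is not uniform in $v$. This suggests a question. *If $v$ is random, how fast does the expected gap of each scheme decay, with what constant, and when does big-$O$ improve to little-$o$?*

We show that $k^2$ times the expected gap has a finite limit, from any fixed starting point and also from the worst starting point. The answer is simplest for quadratic $H$ and the worst start. Let $p$ be the density of $v$. Let $J$ be the set of $v$ for which the minimizers of (1.1) form a segment, and let $d=(d_y,d_z)$ join its endpoints. Then the limit equals

$$\frac13\int_J\frac{q^2}{|d|}\,p\,d\sigma, \tag{1.2}$$

where $\sigma$ is $(N-1)$-dimensional Hausdorff measure. With step sizes $1/\gamma$ for $y$ and $1/\lambda$ for $z$, the scheme enters only through $q$:

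| Scheme | $q$ |
|---|---|
| AM | $\langle d_y,\nabla^2_{yy}H\,d_y\rangle$ |
| HPALM-I | $\gamma\lvert d_y\rvert^2$ |
| HPALM-II | $\lambda\lvert d_z\rvert^2$ |
| PALM | $\gamma\lvert d_y\rvert^2+\lambda\lvert d_z\rvert^2-\langle d_y,\nabla^2_{yy}H\,d_y\rangle$ |

Thus the little-$o$ rate in the mean is decided by nonuniqueness of minimizers. Every strictly convex objective has mean gap $o(1/k^2)$. On the other hand, the mean gap can have exact order $1/k^2$ even though every $\Phi_v$ has quadratic growth.

Linear perturbations are a standard model of typical convex problems [7]. The closest quantitative results that we know are upper bounds. Smoothed iteration counts are bounded in [1] for zero-sum games and in [6] for gradient and Newton type methods. Ota [15] bounds the second moment of the diameter of a near-optimal set under Gaussian perturbation. Estimates of that kind lead to upper bounds of order $1/k^2$; our contribution is the existence of the limit, its value, and the criterion for it to vanish. Exact average-case rates are known for random quadratics in the high-dimensional limit [16]. Here the dimension is fixed and $f,g$ are arbitrary.

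Three ideas in the proof have precedents. Slow phases of first-order methods on nearly degenerate linear and conic programs are studied in [11, 14]. Rescaling time to obtain a motion along a set of minimizers is familiar from [12]. The quadratic form behind $q$ is classical in the theory of matrix splittings [13].

## 2. Assumptions and preliminaries

The proofs are no longer for $m$ blocks than for two. We therefore write $x=(x_1,\dots,x_m)\in\mathbb R^N$, where $m\ge1$ and $N\ge2$, and

$$\Phi(x)=H(x)+\sum_{i=1}^mf_i(x_i),\qquad \Phi_v=\Phi-\langle v,\cdot\rangle .$$

The blocks of $\nabla^2H$ are denoted by $H_{il}$, the Euclidean norm by $|\cdot|$, and closed balls by $\mathbb B(v,s)$.

Let $F$ be the convex conjugate of $\Phi$. The open set $\Omega=\operatorname{int}\operatorname{dom}F$ consists of the $v$ for which $\Phi_v$ has compact level sets. For $v\in\Omega$, put

$$e_v(x)=\Phi_v(x)+F(v),\qquad \chi(v)=\arg\min\Phi_v=\partial F(v),\qquad D(v,\delta)=\operatorname{diam}\{e_v\le\delta\}.$$

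Thus $e_v(x)$ is the optimality gap at $x$.

### 2.1. Mathematical preliminaries

Define the Borel sets

$$\Sigma=\{w\in\Omega:\dim\chi(w)\ge1\},\qquad J=\{w\in\Omega:\dim\chi(w)=1\}.$$

A *DC graph* is a set $\{t+\varrho(t)\nu:t\in\nu^\perp\}$, where $\nu$ is a unit vector and $\varrho$ is a difference of two Lipschitz convex functions.

**Lemma 2.1** (See [20]). *The set $\Sigma$ is covered by countably many DC graphs, and $\sigma(\Sigma\setminus J)=0$.*

**Lemma 2.2** (See [9, 8]). *Maps whose components are locally differences of convex functions are closed under composition. They have a second-order Taylor expansion at almost every point.*

**Definition 2.1.** A point $w\in J$ is *regular* if, for every bounded set $X$, there is a constant $C$ such that

$$\operatorname{dist}^2(x,\operatorname{aff}\chi(w))\le Ce_w(x),\qquad x\in X. \tag{2.1}$$

Condition (2.1) concerns the distance to the line through $\chi(w)$, so it is weaker than quadratic growth. We do not need to assume it, since it holds at $\sigma$-almost every $w\in J$ by Proposition A.1.

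We also use the distributional Laplacian $\mu=\Delta F$, a nonnegative Radon measure on $\Omega$. Its relevant properties are in Proposition A.2.

### 2.2. Assumptions and conditions

Each block is designated as either *exact* or *linearized*.

**A.1:** Each $f_i$ is closed, proper and convex, and $H$ is convex and $C^2$ on $\mathbb R^N$.

**A.2:** The random vector $v$ has a continuous density $p$ with compact support $V\subset\Omega$.

**A.3:** For each linearized block, $\nabla_iH$ is $L_i$-Lipschitz in $x_i$ on $\operatorname{dom}\Phi$, and a constant $\gamma_i>L_i/2$ is fixed.

**A.4:** For each exact block, the null space of $H_{ii}(x)$ does not depend on $x$.

Assumption A.4 is void for PALM. It holds if $H$ is quadratic, as in the two model problems of [19]. It also holds if the relevant $H_{ii}$ are positive definite, or if $H(y,z)=\kappa(Ay+Bz)$ with $\nabla^2\kappa$ positive definite.

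### 2.3. Schemes

A sweep from $x$ to $x^+$ passes through the points $x^{[i]}=(x_1^+,\dots,x_i^+,x_{i+1},\dots,x_m)$. For an exact block,

$$x_i^+\in\arg\min_s\Phi_v(x_1^+,\dots,x_{i-1}^+,s,x_{i+1},\dots,x_m).$$

For a linearized block,

$$x_i^+=\arg\min_s\Big\{f_i(s)+\langle\nabla_iH(x^{[i-1]})-v_i,s\rangle+\frac{\gamma_i}2|s-x_i|^2\Big\}.$$

For $m=2$ and $(\gamma_1,\gamma_2)=(\gamma,\lambda)$, the four designations give AM, HPALM-I, HPALM-II and PALM.

A *run* is a sequence $x^0,x^1,\dots$ generated by sweeps, and its gaps are $\delta_j=e_v(x^j)$. For a fixed $R>0$, the worst-start gap is

$$\bar\delta_k(v)=\sup\{e_v(x^k):\ (x^j)\text{ is a run for }\Phi_v,\ e_v(x^0)\le R\}.$$

For $w\in J$, write $\chi(w)=[a,b]$, $d=b-a$ and $x(\theta)=a+\theta d$. With $\alpha_i(\theta)=\langle d_i,H_{ii}(x(\theta))d_i\rangle$, define

$$q(\theta)=\sum_{i\text{ exact}}\frac{\alpha_i(\theta)}2+\sum_{i\text{ linearized}}\Big(\gamma_i|d_i|^2-\frac{\alpha_i(\theta)}2\Big),\qquad Q(\theta)=\int_0^\theta q. \tag{2.2}$$

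We suppress the dependence on $w$. Lemma 3.1 will show that $q$ is either strictly positive or identically zero on $[0,1]$.

## 3. Main results

We state the limit theorem first.

**Theorem 3.1.** *Assume A.1–A.4.*

(i) *Fix $x^0\in\operatorname{dom}\Phi$, and let $\delta_k(v)$ be the gap of a run from $x^0$, with ties broken in any measurable way. For $\sigma$-almost every $w\in J$ with $q\not\equiv0$, all runs for $\Phi_w$ from $x^0$ converge to the same point $x(\theta_0)$, where $\theta_0=\theta_0(w)$. Moreover,*

$$\lim_{k\to\infty}k^2\,\mathbb E\,\delta_k(v)=\int_J\frac{p(w)}{2|d|}\int_0^1\big(Q(\theta)-Q(\theta_0)\big)^2\,d\theta\,d\sigma(w), \tag{3.1}$$

*where the integrand is zero if $q\equiv0$.*

(ii) *For every $R>0$,*

$$\lim_{k\to\infty}k^2\,\mathbb E\,\bar\delta_k(v)=\bar C:=\int_J\frac{p(w)}{2|d|}\int_0^1\Big(Q(\theta)^2+\big(Q(1)-Q(\theta)\big)^2\Big)\,d\theta\,d\sigma(w). \tag{3.2}$$

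*Both limits are finite.*

Neither formula depends on the orientation of $[a,b]$. If $H$ is quadratic, then $q$ is constant in $\theta$ and (3.2) reduces to (1.2). In that case the inner integral in (3.1) is $q^2(\theta_0^3+(1-\theta_0)^3)/3$, so the limit from any fixed start lies between $\bar C/8$ and $\bar C/2$.

After an analysis of one sweep, the proof has three steps.

1. We use $\mu$ to bound the volume of the set of $v$ for which the gap is large.
2. For $v=w+h/k$ with $w\in J$, we show that the iterates land on $\chi(w)$ and then slide along it according to $q(\theta)\theta'=\langle h,d\rangle$.
3. We integrate the resulting gap across $J$.

Fix a compact neighborhood $V'\subset\Omega$ of $V$. For part (i), choose $R>\max_{v\in V'}e_v(x^0)$, so that $\delta_k\le\bar\delta_k$ on $V'$. All runs below have $v\in V'$ and initial gap at most $R$.

For a small fixed $s>0$ and $x\neq0$, we have $s|x|\le e_v(x)+F(v+sx/|x|)-F(v)$. Hence the sets $\{e_v\le R\}$, $v\in V'$, lie in one compact set $X$. The letters $c,C$ denote positive constants that do not depend on $k$ or on the run.

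### 3.1. One sweep

Let $\Pi=\operatorname{diag}(\Pi_i)$, where $\Pi_i=I$ for a linearized block and $\Pi_i$ is the orthogonal projection onto the range of $H_{ii}$ for an exact block. Define a block upper triangular matrix $M(x)$ by

$$M_{il}=-H_{il}\quad(i<l),\qquad M_{ii}=\begin{cases}\gamma_iI-H_{ii},&i\text{ linearized},\\0,&i\text{ exact}.\end{cases}$$

Since $\nabla^2H$ is positive semidefinite, A.4 gives $\nabla^2H\,(I-\Pi)=0$. Consequently

$$M=\Pi M\Pi,\qquad \nabla H(x)=\nabla H(\Pi x). \tag{3.3}$$

**Lemma 3.1.** *Let $\Gamma$ be the broken line through $x^{[0]}=x,x^{[1]},\dots,x^{[m]}=x^+$.*

(a) *We have $e_v\le e_v(x)$ on $\Gamma$, and $e_v(x)-e_v(x^+)\ge c|\Pi(x^+-x)|^2$.*

(b) *The vector $\xi=-\int_\Gamma M\,dx$ belongs to $\partial\Phi_v(x^+)$. It satisfies $\xi=\Pi\xi$ and $|\xi|\le C|\Pi(x^+-x)|$.*

(c) *For $w\in J\cap V$, we have $q(\theta)=\langle d,M(x(\theta))d\rangle$ and $c|\Pi d|^2\le q(\theta)\le C|\Pi d|^2$.*

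(d) *For fixed $x^0$ and $j$, the vector $\Pi x^j$ is a single-valued continuous function of $v$. For $k\ge1$, the function $\bar\delta_k$ is upper semicontinuous.*

*Proof.* (a) Put $\Delta_i=x_i^+-x_i$. The optimality conditions are

$$\begin{aligned}v_i-\nabla_iH(x^{[i]})&\in\partial f_i(x_i^+)&&(i\text{ exact}),\\ v_i-\nabla_iH(x^{[i-1]})-\gamma_i\Delta_i&\in\partial f_i(x_i^+)&&(i\text{ linearized}).\end{aligned} \tag{3.4}$$

By the subgradient inequality and the descent lemma, a linearized step lowers $\Phi_v$ by at least $(\gamma_i-L_i/2)|\Delta_i|^2$. An exact step does not increase $\Phi_v$. By convexity, $\Gamma\subset\{e_v\le e_v(x)\}\subset X$.

By (3.4), an exact step lowers $\Phi_v$ by at least

$$H(x^{[i-1]})-H(x^{[i]})+\langle\nabla_iH(x^{[i]}),\Delta_i\rangle\ge c|\Pi_i\Delta_i|^2. \tag{3.5}$$

The last inequality holds because $H_{ii}$ is positive definite on its fixed range, uniformly over $X$. Summing over the blocks proves (a).

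(b) Add $\nabla_iH(x^+)-v_i$ to (3.4). We obtain a subgradient of $\Phi_v$ at $x^+$ whose $i$th block is, respectively,

$$\nabla_iH(x^+)-\nabla_iH(x^{[i]})\quad\text{or}\quad\nabla_iH(x^+)-\nabla_iH(x^{[i-1]})-\gamma_i\Delta_i .$$

Integrating the Hessian along $\Gamma$ identifies this vector with $\xi$. The remaining claims follow from (3.3).

(c) The function $\Phi$ is affine on $[a,b]$, and hence so is its convex summand $H$. On this segment,

$$0=\langle d,\nabla^2H\,d\rangle=\sum_i\alpha_i+2\sum_{i<l}\langle d_i,H_{il}d_l\rangle .$$

Substitution in $\langle d,Md\rangle$ gives (2.2), and (3.3) gives the upper bound. For the lower bound, use $\alpha_i\le L_i|d_i|^2$ for linearized blocks and $\alpha_i\ge c|\Pi_id_i|^2$ for exact blocks.

(d) By (3.3), each subproblem depends on the current point only through its image under $\Pi$, up to an additive constant. Applying (3.5) to two minimizers of an exact subproblem shows that they have the same image under $\Pi_i$. By induction, $\Pi x^j$ is unique.

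The graph of $\partial f_i$ is closed, and $f_i$ is continuous along convergent sequences in that graph. By (3.4), a limit of runs is therefore a run, and the gaps converge for $j\ge1$. The condition $e_v(x^0)\le R$ is closed in $(v,x^0)$. Compactness of $X$ now gives both continuity statements. ∎

Write $\xi^{j+1}$ for the subgradient produced by the sweep from $x^j$ to $x^{j+1}$. Since $\delta_{j+1}\le|\xi^{j+1}|\operatorname{dist}(x^{j+1},\chi(v))$, there is a constant $K$ such that

$$\delta_{j+1}^2\le K(\delta_j-\delta_{j+1})\operatorname{dist}^2(x^{j+1},\chi(v)). \tag{3.6}$$

This is the type of recursion used in [2, 17, 19].

### 3.2. The linear terms with a large gap

Summing (3.6) over the sweeps that begin and end with a gap in $(\delta/2,\delta]$ gives

$$\#\{j:\delta/2<\delta_j\le\delta\}\le1+\frac{2K\,D(v,\delta)^2}{\delta}. \tag{3.7}$$

Summing (3.7) over $\delta=R,R/2,R/4,\dots$ recovers the bound $\delta_j\le C/j$. We can therefore fix $B$ such that

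$$\delta_j\le B/k\qquad\text{whenever }j\ge k/2. \tag{3.8}$$

For $l\ge1$, put $B_l=2^{-l}B$ and $W_{k,l}=\{v\in V:k\bar\delta_k(v)>B_l\}$.

**Lemma 3.2.** *For all $k,l\ge1$, we have $\operatorname{vol}W_{k,l}\le Cl/k$. For each $l$ there is a constant $S$ such that, for every compact set $Y$,*

$$\limsup_{k\to\infty}\ k\operatorname{vol}\{v\in W_{k,l}:\operatorname{dist}(v,Y)>S/k\}\le Cl\,\mu\big((\Sigma\cap V)\setminus Y\big). \tag{3.9}$$

*Proof.* Since $V$ has finite volume, we may assume that $k$ is large and $l\le k/4$.

Let $v\in W_{k,l}$. Some run has $B_l/k<\delta_j\le B/k$ for all $k/2\le j\le k$. Among the $l$ dyadic intervals $(\delta/2,\delta]$ that make up this range, one contains at least $k/(2l)\ge2$ of these gaps. For this $\delta\in[B_l/k,B/k]$, inequality (3.7) gives

$$D(v,\delta)\ge\eta:=\Big(\frac{k\delta}{8Kl}\Big)^{1/2}. \tag{3.10}$$

Proposition A.2(b) provides a radius $s=C_N\delta/\eta\le C\sqrt l/k$ for which

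$$\mu(\mathbb B(v,s))\ge c\,\delta s^{N-2}\ge c'\,\frac kl\,s^N .$$

These balls lie in $V'$ when $k$ is large. By the Vitali covering lemma, every measurable $W\subset W_{k,l}$ satisfies

$$\operatorname{vol}W\le\frac{Cl}k\,\mu\big(W+\mathbb B(0,S/k)\big),\qquad S=C\sqrt l. \tag{3.11}$$

Since $\mu(V')<\infty$, the first claim follows.

Now fix $l$. By (3.10), $D(v,B/k)\ge\eta_l:=(B_l/(8Kl))^{1/2}$ on $W_{k,l}$. The function $e_v(x)$ is jointly lower semicontinuous and $X$ is compact. Hence every limit point of a sequence $v_k\in W_{k,l}$ belongs to the compact set

$$\{w\in V:\operatorname{diam}\chi(w)\ge\eta_l\}\subset\Sigma\cap V.$$

Let $U$ be an open neighborhood of this compact set, and let $W$ be the set on the left of (3.9). For large $k$ we have $W+\mathbb B(0,S/k)\subset U\setminus Y$. Apply (3.11) and shrink $U$. ∎

### 3.3. Motion along a segment of minimizers

Fix $w\in J\cap V$ and a vector $h$ with $u:=\langle h,d\rangle\ne0$, and put $v_k=w+h/k$. In this subsection the constants may depend on $w$ and $h$. For $\vartheta\in[0,1]$, define

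$$\varphi(u;\vartheta)=|u|\cdot\operatorname{length}\Big\{\theta\in[0,1]:\frac{Q(\theta)-Q(\vartheta)}u>1\Big\}. \tag{3.12}$$

This quantity is invariant under reversal of the segment, so we assume $u>0$.

The directional derivative of $F$ at $w$ in the direction $h$ is $\langle h,b\rangle$. Hence, uniformly on $\operatorname{dom}\Phi$,

$$k\,e_{v_k}(x)=k\,e_w(x)+\langle h,b-x\rangle+o(1). \tag{3.13}$$

In particular, $e_{v_k}$ and $e_w$ differ by at most $C/k$ on $X\cap\operatorname{dom}\Phi$. By compactness,

$$\omega(\delta):=\max\{\operatorname{dist}(x,[a,b]):e_w(x)\le\delta\}\longrightarrow0\qquad(\delta\downarrow0). \tag{3.14}$$

**Lemma 3.3.** *For each large $k$, take a run $(x^j)$ for $\Phi_{v_k}$, and let $\delta_k$ be its gap after $k$ sweeps.*

(a) *If $\Pi d=0$, then $k\delta_k\to0$.*

(b) *If $\Pi d\ne0$, every subsequence has a further subsequence along which $x^{\lfloor tk\rfloor}\to x(\theta(t))$ for $0<t\le2$, where*

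$$Q(\theta(t))=\min\{Q(\theta(0+))+ut,\ Q(1)\}. \tag{3.15}$$

*Along this subsequence, $k\delta_k\to\varphi(u;\theta(0+))$.*

*Proof.* (a) Take $x^*\in\chi(v_k)$. By (3.8), (3.13) and (3.14), the points $x^*$ and $x^j$, $j\ge k/2$, are uniformly within $o(1)$ of $[a,b]$. The map $\Pi$ is constant on $[a,b]$, so

$$\delta_j\le\langle\xi^j,\Pi(x^j-x^*)\rangle\le o(1)|\xi^j|.$$

Square and sum over $\lceil k/2\rceil<j\le k$. Lemma 3.1 gives $\lfloor k/2\rfloor\delta_k^2\le o(1)\,\delta_{\lceil k/2\rceil}=o(1/k)$.

(b) Let $P_k(t)$ traverse the broken line from $x^j$ to $x^{j+1}$ during $[j/k,(j+1)/k]$, spending time $1/(mk)$ at constant speed on each leg. For fixed $\varepsilon>0$ and large $k$, Lemma 3.1(a) gives

$$\int_\varepsilon^2|\Pi P_k'|^2\,dt\le mk\sum_{j\ge\lfloor\varepsilon k\rfloor}|\Pi(x^{j+1}-x^j)|^2\le\frac C\varepsilon .$$

Along a subsequence, $\Pi P_k$ therefore converges uniformly and weakly in $H^1$ on every interval $[\varepsilon,2]$. By (3.14), $\operatorname{dist}(P_k,[a,b])\to0$ uniformly on such intervals. Since $\Pi$ is injective on $[a,b]$, it follows that $P_k\to x(\theta(\cdot))$ uniformly there, for some $\theta\in H^1_{\rm loc}((0,2])$ with values in $[0,1]$.

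For $t\in(j/k,(j+1)/k]$, put

$$\hat P_k(t)=x^{j+1},\qquad\zeta_k(t)=h+k\xi^{j+1}.$$

The function $\hat P_k$ has the same locally uniform limit as $P_k$. By Lemma 3.1(b), $h-\zeta_k$ is the average of $M(P_k)\Pi P_k'$ over each time cell. Averaging over cells preserves weak $L^2$ limits. Hence $\zeta_k$ converges weakly in $L^2(\varepsilon,2)$ to $h-M(x(\theta))d\,\theta'$, and

$$\langle\zeta_k,d\rangle\rightharpoonup u-q(\theta)\theta'.$$

Since $\zeta_k/k\in\partial\Phi_w(\hat P_k)$, for every $\vartheta\in[0,1]$ we have

$$0\le k\,e_w(\hat P_k)\le\langle\zeta_k,\hat P_k-x(\vartheta)\rangle. \tag{3.16}$$

Passing to the weak limit gives $(u-q(\theta)\theta')(\theta-\vartheta)\ge0$ almost everywhere, for $\vartheta=0$ and $\vartheta=1$. Thus $q(\theta)\theta'=u$ almost everywhere on $\{0<\theta<1\}$. Also, $\theta'=0$ almost everywhere on $\{\theta\in\{0,1\}\}$, so the inequality with $\vartheta=1$ shows that $\{\theta=0\}$ is a null set. Therefore $(Q\circ\theta)'=u\mathbf 1_{\{\theta<1\}}$ almost everywhere. As $Q$ is strictly increasing, this proves (3.15).

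Finally, take $\vartheta=\theta(t)$ in (3.16). It follows that $k\,e_w(\hat P_k)\to0$ in $L^2(1/2,2)$. By (3.13),

$$k\,e_{v_k}(\hat P_k)\longrightarrow u(1-\theta)\quad\text{in }L^2(1/2,2).$$

The functions on the left are nonincreasing and the limit is continuous, so convergence also holds at the interior point $t=1$. By (3.15), $u(1-\theta(1))=\varphi(u;\theta(0+))$. ∎

It remains to identify $\theta(0+)$. For this we must exclude a drift along the segment during the first $o(k)$ sweeps.

**Lemma 3.4.** *Suppose that $w$ is regular, that $\Pi d\ne0$, and that all the runs start at the same point $x^0$. Then all runs for $\Phi_w$ from $x^0$ converge to one point $x(\theta_0)$, and $\theta(0+)=\theta_0$ in Lemma 3.3(b). In particular, $k\delta_k\to\varphi(u;\theta_0)$.*

*Proof.* Consider the run for $v_k$, and let $x(\vartheta_j)$ be the point of $[a,b]$ nearest to $x^j$. Fix $n\ge1$ and $\varepsilon\in(0,1)$, and restrict attention to the indices $n\le j\le\varepsilon k$. With $\omega_n=\omega(C/n)$, we have

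$$|\vartheta_j-\vartheta_{j'}|\le C\big(|\Pi(x^j-x^{j'})|+\omega_n\big),\qquad|\Pi(x^{j+1}-x^j)|\le Cn^{-1/2}. \tag{3.17}$$

Suppose that $0<\vartheta_{j+1}<1$. Then $x(\vartheta_{j+1})$ is also the nearest point of the line through $[a,b]$. The subgradient inequality and (2.1) give

$$e_w(x^{j+1})\le C\,|\xi^{j+1}+h/k|\,e_w(x^{j+1})^{1/2}.$$

Together with (3.13) and Lemma 3.1, this yields

$$\delta_{j+1}\le C_1(\delta_j-\delta_{j+1})+C_1/k. \tag{3.18}$$

Consider a stretch of consecutive indices on which $0<\vartheta_j<1$. As long as $\delta_{j+1}\ge2C_1/k$, inequality (3.18) gives $\delta_{j+1}\le\frac{2C_1}{1+2C_1}\delta_j$. These sweeps, together with the next one, move $\Pi x^j$ by a total of at most $C\sqrt{\delta_n}\le Cn^{-1/2}$. The remaining sweeps of the stretch number at most $\varepsilon k$ and lower the gap by at most $2C_1/k$ in total. By Lemma 3.1(a) and the Cauchy–Schwarz inequality, they move $\Pi x^j$ by at most $C\sqrt\varepsilon$.

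By (3.17), both the oscillation of $\vartheta_j$ on such a stretch and its change in any single sweep are at most

$$\beta=C\big(n^{-1/2}+\omega_n+\sqrt\varepsilon\big).$$

If $\beta<1/3$, the oscillation over the whole range $n\le j\le\varepsilon k$ is at most $2\beta$. This is clear if no $\vartheta_j$ is $0$ or $1$. Otherwise suppose, by symmetry, that some $\vartheta_j=0$. A neighboring value cannot be $1$. A stretch of interior values adjacent to a zero stays in $(0,2\beta]$, and the next value beyond it is at most $3\beta<1$, so that value is again zero. Hence all the values lie in $[0,2\beta]$.

For a run for $\Phi_w$, the term $C_1/k$ is absent from (3.18). The same argument then applies to all $j\ge n$, without the term $\sqrt\varepsilon$. The run therefore converges to a point $x(\theta_0)$. By Lemma 3.1(d), this point does not depend on how ties are broken.

Lemma 3.1(d) also shows that $\Pi x^n$ for $v_k$ tends to $\Pi x^n$ for $w$. Combining the two oscillation bounds gives $|\theta(t)-\theta_0|\le C\beta$ for $0<t\le\varepsilon$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

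The two lemmas also determine the worst start. For regular $w$,

$$k\bar\delta_k(w+h/k)\longrightarrow\bar\varphi(u):=\begin{cases}\varphi(u;0),&u>0,\\ \varphi(u;1),&u<0.\end{cases} \tag{3.19}$$

Indeed, let $u>0$. If $\Pi d=0$, use Lemma 3.3(a). Otherwise, apply Lemma 3.3(b) to runs within $k^{-2}$ of the supremum. Since $\varphi(u;\vartheta)\le\varphi(u;0)$, this gives the upper bound. For the lower bound, apply Lemma 3.4 with $x^0=a$. This start is admissible for large $k$, and it has $\theta_0=0$ by Lemma 3.1(a).

### 3.4. Proof of Theorem 3.1

The assertion about convergence of runs follows from Lemma 3.4 and Proposition A.1.

To treat both limits at once, put

$$(G_k,\varphi_w)=(k\delta_k,\ \varphi(\cdot\,;\theta_0))\ \text{ in case (i)},\qquad (G_k,\varphi_w)=(k\bar\delta_k,\ \bar\varphi)\ \text{ in case (ii)},$$

with $\varphi_w=0$ if $q\equiv0$. Then $0\le G_k\le k\bar\delta_k\le B$ on $V'$. For regular $w\in J\cap V$ and $\langle h,d\rangle\ne0$, we have shown that

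$$G_k(w+h/k)\longrightarrow\varphi_w(\langle h,d\rangle). \tag{3.20}$$

We claim that, for every $r>0$,

$$\lim_{k\to\infty}k\int G_k^r\,p\,dv=\int_J\frac{p(w)}{|d|}\int_{\mathbb R}\varphi_w(u)^r\,du\,d\sigma(w)<\infty. \tag{3.21}$$

*Step 1: truncation.* By Lemma 3.2,

$$k\int\min\{G_k,B_l\}^r\,p\,dv\le Ck\sum_{i\ge l}B_i^r\operatorname{vol}W_{k,i+1}\le C\sum_{i\ge l}(i+1)2^{-ir}. \tag{3.22}$$

The right side tends to zero as $l\to\infty$, uniformly in $k$. Taking $l=1$ also shows that $k\int G_k^rp\,dv$ is bounded.

Fix $l$, put $\psi(s)=(s^r-B_l^r)_+$, and define

$$I(Y)=\int_Y\frac{p(w)}{|d|}\int_{\mathbb R}\psi(\varphi_w(u))\,du\,d\sigma(w).$$

By (3.22) and monotone convergence in $l$, it suffices to prove that $k\int\psi(G_k)p\,dv\to I(J\cap V)$.

*Step 2: one graph.* Let $Y\subset J\cap V$ be a compact subset of a DC graph. Write $Y=\{w(t):t\in T\}$, where $w(t)=t+\varrho(t)\nu$ and $T\subset\nu^\perp$ is compact. For a large constant $S'$, let

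$$Z_k=\{w(t)+s\nu/k:\ t\in T,\ |s|\le S'\}.$$

By Proposition A.1, for almost every $t\in T$ the point $w(t)$ is regular and $d$ is normal to the graph. Thus

$$dt=\frac{|\langle\nu,d\rangle|}{|d|}\,d\sigma,\qquad|\langle\nu,d\rangle|\ge c|d|.$$

Fubini's theorem, (3.20) and bounded convergence give

$$k\int_{Z_k}\psi(G_k)p\,dv\longrightarrow\int_Tp(w(t))\int_{-S'}^{S'}\psi\big(\varphi_{w(t)}(s\langle\nu,d\rangle)\big)\,ds\,dt .$$

The function $\varphi_w$ vanishes for $|u|\ge Q(1)$. Moreover, $Q(1)\le C|d|^2$ and $|d|\le\operatorname{diam}X$. For $S'$ large enough, the substitution $u=s\langle\nu,d\rangle$ therefore shows that the limit equals $I(Y)$.

Take also $S'\ge(1+\operatorname{Lip}\varrho)S$, with $S$ from Lemma 3.2. A point within $S/k$ of $Y$ and outside $Z_k$ has the form $w(t)+s\nu/k$ with $|s|\le S'$ and $0<\operatorname{dist}(t,T)\le S/k$. Since $T$ is compact, these points form a set of volume $o(1/k)$.

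*Step 3: exhaustion.* Let $Y$ be a finite disjoint union of compact sets as in Step 2. Their sets $Z_k$ are disjoint for large $k$. The function $\psi(G_k)p$ is bounded and vanishes outside $W_{k,l}$. Step 2 and (3.9) give

$$I(Y)\le\liminf_k k\!\int\!\psi(G_k)p\,dv\le\limsup_k k\!\int\!\psi(G_k)p\,dv\le I(Y)+Cl\,\mu\big((\Sigma\cap V)\setminus Y\big).$$

By Lemma 2.1, $J\cap V$ splits into countably many disjoint bounded Borel subsets of DC graphs. By inner regularity, there is an increasing sequence of sets $Y$ of the above form that exhausts $\Sigma\cap V$ up to a $\sigma$-null set. That set is $\mu$-null by Proposition A.2(a). Along this sequence the last term tends to zero and $I(Y)\to I(J\cap V)$. This proves (3.21).

*Step 4: evaluation.* Take $r=1$. By (3.12) and Fubini's theorem,

$$\int_0^\infty\varphi(u;\vartheta)\,du=\frac12\int_\vartheta^1\big(Q-Q(\vartheta)\big)^2,\qquad\int_{-\infty}^0\varphi(u;\vartheta)\,du=\frac12\int_0^\vartheta\big(Q-Q(\vartheta)\big)^2 .$$

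Substituting in (3.21) gives (3.1) and (3.2). ∎

**Remark 3.1.** Formula (3.21) also gives the limit of $k^{r+1}\mathbb E\,\delta_k^r$ for every $r>0$. When the limits are positive, the mean comes from an event of probability of order $1/k$ on which the gap has the worst-case order $1/k$.

### 3.5. The AM, PALM and HPALM schemes

Let $m=2$. On a segment of minimizers we have $\nabla^2H\,d=0$, and so

$$\alpha_1=-\langle d_y,H_{12}d_z\rangle=\alpha_2 .$$

Thus (2.2) reduces to the table in Section 1. In particular,

$$q_{\rm AM}+q_{\rm PALM}=q_{\rm I}+q_{\rm II}, \tag{3.23}$$

where I and II refer to the two forms of HPALM.

**Corollary 3.1.** *Assume A.1–A.4 with $m=2$, and fix any starting point. Then $\mathbb E\,\delta_k=o(1/k^2)$ if and only if the following holds for $\sigma$-almost every $w$ with $p(w)>0$:*

- *for PALM, $\Phi_w$ has a unique minimizer;*
- *for HPALM-I, all minimizers of $\Phi_w$ have the same $y$;*
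- *for HPALM-II, all minimizers of $\Phi_w$ have the same $z$;*
- *for AM, the $y$-components of the minimizers of $\Phi_w$ differ only by null vectors of $\nabla^2_{yy}H$.*

*Otherwise $k^2\,\mathbb E\,\delta_k$ tends to a positive finite limit.*

*Proof.* Whatever $\theta_0$ is, the inner integral in (3.1) vanishes exactly when $q\equiv0$. For PALM, $q>0$ by Lemma 3.1(c). The other cases are read from the table. Finally, $\sigma(\Sigma\setminus J)=0$. ∎

**Corollary 3.2.** *Assume A.1–A.4 for each scheme being compared.*

(a) *If $m=2$, $\gamma\ge L_1$ and $\lambda\ge L_2$, then*

$$\bar C_{\rm AM}\le\min\{\bar C_{\rm I},\bar C_{\rm II}\}\le\max\{\bar C_{\rm I},\bar C_{\rm II}\}\le\bar C_{\rm PALM}.$$

(b) *For any $m$, the constant $\bar C$ does not depend on the order of the blocks.*

(c) *Suppose that $\nabla H$ is $L$-Lipschitz and that each $\nabla_iH$ is $L_{\max}$-Lipschitz in $x_i$. Then the constant $\bar C$ of exact cyclic minimization is at most $(L_{\max}/2L)^2$ times that of the proximal gradient method with step $1/L$.*

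*Proof.* The right side of (3.2) is monotone and homogeneous of degree two in $q\ge0$. For (a), we have $q_{\rm AM}\le\min\{q_{\rm I},q_{\rm II}\}$, and (3.23) then gives $q_{\rm PALM}\ge\max\{q_{\rm I},q_{\rm II}\}$. Part (b) is immediate from (2.2). For (c), exact minimization has $q\le L_{\max}|d|^2/2$. The proximal gradient method is the case of one linearized block, where $\alpha_1=0$ and $q=L|d|^2$. ∎

In (c) there is no loss in the number of blocks. This contrasts with the worst-case complexity of cyclic coordinate descent [18].

**Example 1.** HPALM was motivated in [19] by the objective

$$\lambda_1\|y\|_1+\|Ay-z\|_2^2+\lambda_2\|z\|_{1,2}.$$

Every segment of minimizers has $d_z=Ad_y$. With $\gamma=2\|A\|^2$, we obtain $q_{\rm AM}=2|Ad_y|^2$ and $q_{\rm I}=2\|A\|^2|d_y|^2$. On a segment with $Ad_y\ne0$, linearizing the $y$-step therefore multiplies the contribution to $\bar C$ by exactly $(\|A\|\,|d_y|/|Ad_y|)^4$.

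**Example 2.** Take the scalar version $\Phi(y,z)=|y|+\frac12(y-z)^2+|z|$. Here

$$\Omega=\{|v_1+v_2|<2\},\qquad J=\{(t,-t):|t|>1\},\qquad d=(|t|-1)(1,1).$$

Theorem 3.1 gives

$$\bar C=\frac{\kappa^2}3\int_{|t|>1}(|t|-1)^3\,p(t,-t)\,dt,$$

where $\kappa=1,\ \gamma,\ \lambda,\ \gamma+\lambda-1$ for AM, HPALM-I, HPALM-II and PALM, respectively.

Every $\Phi_v$ with $v\in\Omega$ is piecewise linear-quadratic and has quadratic growth on its level sets, so every run converges linearly. Nevertheless, if the integral is positive, the mean gap has exact order $1/k^2$ from every starting point. The example also shows that Corollary 3.2(a) needs a restriction on the step sizes, since $\bar C_{\rm PALM}/\bar C_{\rm AM}\to0$ as $\gamma,\lambda\downarrow1/2$.

## 4. Conclusion

Under a random linear term, the expected gaps of AM, PALM and HPALM equal $C/k^2+o(1/k^2)$, where $C$ is an explicit integral over the problems with a segment of minimizers. The formula decides when the mean rate is little-$o$ and measures the cost of linearizing each block. It is an asymptotic statement for a fixed problem with constant step sizes. We do not know whether A.4 can be removed for the exact blocks.

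## Appendix A

**Proposition A.1.** *Let $\mathcal G$ be a DC graph. At $\sigma$-almost every $w\in J\cap\mathcal G$, the vector $d$ is normal to $\mathcal G$ and $w$ is regular. Consequently, $\sigma$-almost every point of $J$ is regular.*

*Proof.* Parametrize $\mathcal G$ by $w(t)=t+\varrho(t)\nu$. By Lemma 2.2, both $w(\cdot)$ and $F\circ w$ have second-order expansions at almost every $t_0$ with $w(t_0)\in\Omega$. Fix such a $t_0$ with $w=w(t_0)\in J$.

For $\bar x\in\{a,b\}$, the function

$$t\longmapsto F(w(t))-F(w)-\langle\bar x,w(t)-w\rangle$$

is nonnegative and vanishes at $t_0$. Its derivative at $t_0$ is therefore zero, and it is $O(|t-t_0|^2)$. Subtracting the two derivatives shows that the tangent space of $\mathcal G$ at $w$ is $d^\perp$.

It follows that for each small $\tau\perp d$ there is a point $w'=w+\tau+O(|\tau|^2)$ of $\mathcal G$ with

$$F(w')\le F(w)+\langle a,w'-w\rangle+C|\tau|^2 .$$

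For $x$ in a bounded set, the inequality $\Phi(x)\ge\langle w',x\rangle-F(w')$ then gives

$$e_w(x)\ge\langle w'-w,x-a\rangle-C|\tau|^2\ge\langle\tau,x-a\rangle-C'|\tau|^2 .$$

Take $\tau$ to be a sufficiently small fixed multiple of the projection of $x-a$ onto $d^\perp$. This proves (2.1). The last assertion follows from Lemma 2.1. ∎

**Proposition A.2.**

(a) *Every $\sigma$-null subset of $\Omega$ is $\mu$-null.*

(b) *There are constants $c_N,C_N>0$, depending only on $N$, with the following property. If $\delta>0$, $D(v,\delta)\ge\eta>0$, $s=C_N\delta/\eta$ and $\mathbb B(v,s)\subset\Omega$, then $\mu(\mathbb B(v,s))\ge c_N\,\delta s^{N-2}$.*

*Proof.* (a) The function $F$ is locally Lipschitz. Testing $\Delta F$ against a cutoff function gives $\mu(\mathbb B(v,s))\le Cs^{N-1}$ for small $s$, locally uniformly in $v$. The claim follows from the definition of Hausdorff measure.

(b) Choose $x,x'\in\{e_v\le\delta\}$ with $|x-x'|\ge\eta$. For every $h$,

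$$F(v+h)\ge F(v)-\delta+\max\{\langle h,x\rangle,\langle h,x'\rangle\}.$$

Let $\bar F(s)$ be the mean of $F$ over the sphere $\partial\mathbb B(v,s)$. Averaging over $|h|=s$ gives

$$\bar F(s)-\bar F(0)\ge\kappa_Ns\eta-\delta,$$

where $2\kappa_N$ is the mean absolute value of one coordinate on the unit sphere. With $C_N=2/\kappa_N$, the right side equals $\delta$.

The function $\bar F$ is convex. If $F$ is smooth, the divergence theorem gives

$$\bar F(s)-\bar F(0)\le s\bar F'(s)=\frac{\mu(\mathbb B(v,s))}{c_Ns^{N-2}},$$

where $c_N$ is the area of the unit sphere. Since the ball is closed, the inequality between the outer terms passes to general $F$ by mollification. Combining the two estimates proves (b). ∎

## References

[1] I. Anagnostides and T. Sandholm, *Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis*, arXiv:2410.21636, 2024.

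[2] A. Beck, *On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes*, SIAM J. Optim., 25(1), 185–209, 2015.

[3] J. Bolte, T.P. Nguyen, J. Peypouquet, and B.W. Suter, *From error bounds to the complexity of first-order descent methods for convex functions*, Math. Program., 165, 471–507, 2017.

[4] J. Bolte, S. Sabach, and M. Teboulle, *Proximal alternating linearized minimization for nonconvex and nonsmooth problems*, Math. Program., 146, 459–494, 2014.

[5] J.W. Both, *On the rate of convergence of alternating minimization for non-smooth non-strongly convex optimization in Banach spaces*, arXiv:1911.00404, 2019.

[6] D. Cortild and C. Cartis, *From worst-case to smoothed complexity in continuous optimization*, arXiv:2611.14282, 2026.

[7] D. Drusvyatskiy and A.S. Lewis, *Generic nondegeneracy in convex optimization*, arXiv:1005.1082, 2010.

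[8] L.C. Evans and R.F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[9] P. Hartman, *On functions representable as a difference of convex functions*, Pacific J. Math., 9, 707–713, 1959.

[10] Y. Kamri, F. Glineur, J.M. Hendrickx, and I. Necoara, *On the worst-case analysis of cyclic block coordinate descent type algorithms*, arXiv:2507.16675, 2025.

[11] S. Kang and H. Yang, *Afterimage slow regions in first-order methods for linear conic programming*, arXiv:2609.09449, 2026.

[12] G.S. Katzenberger, *Solutions of a stochastic differential equation forced onto a manifold by a large drift*, Ann. Probab., 19, 1587–1628, 1991.

[13] H.B. Keller, *On the solution of singular and semidefinite linear systems by iteration*, SIAM J. Numer. Anal., 2, 281–290, 1965.

[14] H. Lu and J. Yang, *On the geometry and refined rate of primal-dual hybrid gradient for linear programming*, arXiv:2307.03664, 2023.

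[15] H. Ota, *Sharp bounds for near-maximizers of Gaussian processes*, arXiv:2611.16233, 2026.

[16] C. Paquette, B. van Merriënboer, E. Paquette, and F. Pedregosa, *Halting time is predictable for large models: a universality property and average-case analysis*, Found. Comput. Math., 23, 597–673, 2023.

[17] R. Shefi and M. Teboulle, *On the rate of convergence of the proximal alternating linearized minimization algorithm for convex problems*, EURO J. Comput. Optim., 4, 27–46, 2016.

[18] R. Sun and Y. Ye, *Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version*, arXiv:1604.07130, 2016.

[19] T. Sun and L. Cheng, *Little-o convergence rates for several alternating minimization methods*, Commun. Math. Sci., 15(1), 197–211, 2017.

[20] L. Zajíček, *On the differentiation of convex functions in finite and infinite dimensional spaces*, Czechoslovak Math. J., 29, 340–348, 1979.
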